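# The Exact Cost of Replacing Coupling by Momentum in Stochastic $\ell_p$-Smooth Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In Euclidean space, momentum and primal-dual coupling describe the same accelerated method. The Stacey optimizer was designed on the premise that they differ in $\ell_p$ geometry. We determine the difference in oracle complexity for every $2<p<\infty$. Consider all methods that take $\ell_p$ steepest descent steps on nonnegative combinations of past stochastic gradients, without weight decay. Step sizes, momentum weights and the output rule are arbitrary. On $L$-smooth convex problems with initial distance $R$, the minimax cost of accuracy $\epsilon$ for this class is, up to constants, that of an optimal method started at the larger distance

$$R\,(LR^2/\epsilon)^{M_p^2},\qquad M_p=\max_{0\le a\le1}\frac{a-a^{p-1}}{1+a^p}.$$

This holds at every noise level and with no logarithmic gap. A restarted Lion-$\mathcal K$ method attains it, whereas Stacey pays only for $R$. For example, with exact gradients in $\ell_6$, the best momentum method has rate $T^{-8/9}$ and Stacey has rate $T^{-4/3}$.

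## 1 Introduction

Many current optimizers average past gradients, apply a nonlinear map to the average, and subtract the result from the iterate. Lion (Chen et al., 2023) uses the sign map. Lion-$\mathcal K$ (Chen et al., 2024) allows other maps, including the signed power that gives steepest descent in the $\ell_p$ norm. PowerStep (Lu et al., 2026) also uses this power.

Luo et al. (2025) proposed a different design, Stacey, which interpolates an $\ell_p$ steepest descent sequence with a mirror descent sequence. They argue that such coupling is fundamentally different from momentum once $p>2$. Their formal evidence is that the two updates produce different iterates, and their convergence theorem concerns plain stochastic $\ell_p$ descent. The question behind the design therefore remains: *how much of $\ell_p$ acceleration can momentum deliver, if it is tuned in the best possible way?*

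We answer this for convex objectives, where the accelerated benchmark is known. For $p>2$, a step that lowers the objective can move away from the minimizer. We show that no choice of momentum prevents this drift, and we find its exact size.

**Our Contributions:**

- **A lower bound for all momentum methods.** It allows adaptive and randomized parameters, long steps, restarts, mini-batches and any output rule (Section 4.1).
- **A matching accelerated method.** Restarted Lion-$\mathcal K$ attains the bound at its last iterate, with batch size one and no bounded-gradient assumption (Section 4.2).
- **A polynomial separation from coupling.** Stacey attains the optimal first-order rate. It therefore needs polynomially fewer gradients than every momentum method, with or without noise (Section 4.3).
- **Matrix geometries.** The same results hold for Schatten-$p$ norms (Appendix B).

## 2 Related Work

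**Acceleration in $\ell_p$.** The rate $LR^2T^{-1-2/p}$ is due to Nemirovskii & Nesterov (1985), and Guzmán & Nemirovski (2015) proved it optimal. The optimal noise term $\sigma RT^{-1/p}$ goes back to Nemirovski & Yudin (1983). Allen-Zhu & Orecchia (2017) developed the coupling viewpoint. The closest recent upper bound is by Pethick (2026), who obtains both terms for optimistic dual averaging. That method combines momentum with weight decay toward the initial point. Our theorem gives the exact loss when this contraction is removed.

**Limits of restricted methods.** Ma & Chen (2026) and Ma & Zhang (2026) prove Euclidean lower bounds for step-size schedules and heavy-ball schedules. Our class is much larger, and at $p=2$ it contains Nesterov's method. Parshakova et al. (2026) show that Muon can fail to converge on nonsmooth convex functions. We are not aware of an earlier separation between momentum and general first-order methods at finite $p$.

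**Drift and asymmetry.** Trading a decrease in error against growth of the iterates is a standard device for greedy expansions (DeVore & Temlyakov, 1996; Temlyakov, 2012). The number $2M_p$ is the *skewness* of $L_p$, introduced and computed by Fitzpatrick & Reznick (1983). Inequality (1) below is their bound in homogeneous form.

**Borrowed tools.** Our energy function is of the Hamiltonian type used by Maddison et al. (2018) and Chen et al. (2024). We cancel gradient differences against the smoothness term as in Joulani et al. (2020). The lower bound uses the smoothing of Nesterov (2005) and the classical chain that reveals one coordinate per query.

## 3 Preliminaries and Assumptions

Fix $2<p<\infty$, and let $q=p/(p-1)$ and $M=M_p\in(0,1)$. We write $\|\cdot\|$ for the $\ell_p$ norm and $\|\cdot\|_*$ for the $\ell_q$ norm. Superscripts index coordinates. Constants $C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $p$. Define

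$$s(g)^{(i)}=\operatorname{sgn}(g^{(i)})\,|g^{(i)}|^{1/(p-1)},\qquad J=s^{-1},\qquad K(g)=\tfrac1q\|g\|_*^q .$$

Then $s=\nabla K$, $J=\nabla(\frac1p\|\cdot\|^p)$, and $\|s(g)\|^p=\langle g,s(g)\rangle=\|g\|_*^q$.

**Assumption 1 (Objective).** The function $f:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, meaning $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$. It has a minimizer $\theta^*$ with $\|\theta_0-\theta^*\|\le R$. Let $f^*=f(\theta^*)$.

**Assumption 2 (Noise).** Let $g_t=\nabla f(\theta_t)$. Conditionally on the past, the oracle's answer $\tilde g_t$ has mean $g_t$ and satisfies $\mathbb E\|\tilde g_t-g_t\|_*^q\le\sigma^q$.

The coordinatewise variance bounds of Luo et al. (2025) imply Assumption 2 with $\sigma=\|\vec\sigma\|_q$.

**Definition 1 (Momentum method).** A momentum method queries points of the form

$$\theta_{t+1}=\theta_t-\eta_t\,s\Big(\sum_{i\le t}\mu_{t,i}\,\tilde g_i\Big),\qquad \eta_t\ge0,\quad\mu_{t,i}\ge0 .$$

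The coefficients may be any randomized functions of the problem parameters, the past answers and the exact values $f(\theta_0),\dots,f(\theta_t)$. After $T$ queries, the method may output any point $\hat\theta$ computed from what it has observed.

This class contains scaled and unscaled $\ell_p$ descent. It also contains Lion-$\mathcal K$ without weight decay, for $\mathcal K=K$ or $\mathcal K=\|\cdot\|_*$, under all schedules. Mini-batching corresponds to steps with $\eta_t=0$.

We use three inequalities:

$$-\langle Jx,s(g)\rangle\le M\|x\|^p+M\|g\|_*^q-\langle g,x\rangle,\tag{1}$$

$$K(g+u)\le K(g)+\langle u,s(g)\rangle+2\|u\|_*^q,\tag{2}$$

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|_*^2.\tag{3}$$

For (1), the definition of $M$ gives $|xv|\,\big||v|^{p-2}-|x|^{p-2}\big|\le M(|x|^p+|v|^p)$ for scalars. Sum this over coordinates with $v=s(g)$. For (2), combine Clarkson's inequality $K(g+u)+K(g-u)\le2K(g)+2K(u)$ with $K(g-u)\ge K(g)-\langle u,s(g)\rangle$. Inequality (3) is the standard one for smooth convex functions in any norm. It implies $\|\nabla f\|_*^2\le2L(f-f^*)$.

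Measuring length in units $r$ and function values in units $\delta$ changes $(L,R,\sigma,\epsilon)$ to $(Lr^2/\delta,\ R/r,\ \sigma r/\delta,\ \epsilon/\delta)$. Since $s$ is homogeneous, this preserves Definition 1.

## 4 Momentum and Coupling in $\ell_p$ Geometry

Put $\kappa=LR^2/\epsilon$ and

$$\mathsf T(r)=\Big(\frac{Lr^2}{\epsilon}\Big)^{\frac p{p+2}}+\Big(\frac{\sigma r}{\epsilon}\Big)^{p},\qquad R_\epsilon=R\,\kappa^{M^2}.$$

The optimal dimension-free complexity of first-order methods is of order $\mathsf T(R)$. Let $\mathsf T_{\rm mom}$ be the least $T$ such that, in every dimension, some momentum method achieves $\mathbb Ef(\hat\theta)-f^*\le\epsilon$ with $T$ queries on all instances satisfying Assumptions 1 and 2.

**Theorem 1 (Main).** *For every $2<p<\infty$ there is $\kappa_0$ such that, for all $\kappa\ge\kappa_0$ and $\sigma\ge0$,*

$$\mathsf T_{\rm mom}\asymp\mathsf T(R_\epsilon)=\kappa^{\frac{p}{p+2}(1+2M_p^2)}+\Big(\frac{\sigma R}{\epsilon}\Big)^p\kappa^{\,pM_p^2}.$$

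Theorems 2 and 4 give the two directions.

### 4.1 Analyzing Arbitrary Momentum

**Theorem 2 (Lower bound).** *There is $C$ such that the following holds whenever $\kappa\ge C$ and $T\le\mathsf T(R_\epsilon)/C$. There are two instances, in dimension $O(T+\kappa^{1/5})$, such that every momentum method with $T$ queries has expected error at least $2\epsilon$ on one of them. Their noise satisfies $\|\tilde g_t-g_t\|_*\le\sigma$ surely.*

The proof rests on one function that drives every momentum method outward. In $\mathbb R^{n+N}$, call the last $N$ coordinates the *reservoir*.

**Lemma 3 (Forced drift).** *For all $n\ge2$ and $N\ge1$ there are a convex $C$-smooth function $F:\mathbb R^{n+N}\to[0,\infty)$ with $F(0)=0$, and a point $x_0$ with $\|x_0\|\le2$, that have the following property. Let*

$$x_{t+1}=x_t-\eta_t\,s\Big(\sum_{i\le t}\mu_{t,i}\big(\nabla F(x_i)+\psi_i\big)\Big),$$

*where $\eta_t,\mu_{t,i}\ge0$ and the $\psi_i$ are arbitrary nonnegative vectors supported on the reservoir. Then the reservoir coordinates of $x_t$ outside the supports of $\psi_0,\dots,\psi_{t-1}$ have a common value $z_t$, and*

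$$F(x_t)\ge n^{-5}/C\qquad\text{or}\qquad z_t\ge n^{5M^2}N^{-1/p}/C .$$

*Proof Sketch.* The function $F$ is a smoothed maximum of linear pieces. Descending on a piece shrinks one block of coordinates and enlarges the complementary block. The two block norms are in the ratio that attains $M$. A Jensen inequality shows that mixing in older gradients never improves the exchange rate between the blocks. So reducing $F$ to order $\epsilon$ pushes the reservoir out to distance of order $R_\epsilon$.

To prove Theorem 2, we put a second hard function on the reservoir. Returning from that distance then takes order $\mathsf T(R_\epsilon)$ queries. Finally, we hide one bit of the minimizer inside the sublevel set that the queries fail to reach, which handles arbitrary outputs. Appendices A.1 and A.2 give the complete proofs. $\square$

### 4.2 $\ell_p$ Acceleration by Momentum Alone

Algorithm 1 runs Lion-$\mathcal K$ in epochs, with $\beta_1=2\beta_2-1$. All its parameters are fixed in advance. The constants $C_0,C_1$ depend only on $p$ and are chosen in Appendix A.3.

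> **Algorithm 1** Restarted $\ell_p$ momentum
>
> **input** $p,L,R,\sigma,\epsilon,\theta_0$
>
> **initialize** $\theta\leftarrow\theta_0$, $\ r\leftarrow R$, $\ \delta\leftarrow LR^2$, $\ k\leftarrow4p^2+4$
>
> **for** $j=\lceil C_1\kappa^{1/k}\rceil$ **down to** $\lceil2pk\rceil$:
>
> 1. $h\leftarrow kM/j$, $\quad n\leftarrow\big\lceil h^{-2p^2}\big(1+(Lr^2/\delta)^{p/(p+2)}+(\sigma r/\delta)^p\big)\big\rceil$
> 2. $\eta\leftarrow hr^q\delta^{1-q}/n$, $\quad\nu\leftarrow h^{1-2p}/n$
> 3. $\beta_1\leftarrow\frac{1-\nu}{1+\nu}$, $\quad\beta_2\leftarrow\frac1{1+\nu}$, $\quad m\leftarrow0$
> 4. Repeat $n$ times: query $\tilde g$ at $\theta$, set $\theta\leftarrow\theta-\eta\,s(\beta_1m+(1-\beta_1)\tilde g)$, then set $m\leftarrow\beta_2m+(1-\beta_2)\tilde g$
> 5. $r\leftarrow r\exp(Mh+C_0h^{3/2})$, $\quad\delta\leftarrow\delta\exp(-h/M+C_0h^{3/2})$
>
> **return** $\theta$

**Theorem 4 (Upper bound).** *Under Assumptions 1 and 2 with $\kappa\ge1$, Algorithm 1 makes at most $C\,\mathsf T(R_\epsilon)$ queries, and its output satisfies $\mathbb Ef(\theta)-f^*\le\epsilon$.*

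*Proof Sketch.* The relation $\beta_1=2\beta_2-1$ gives an energy whose discretization error involves only differences of consecutive stochastic gradients. Inequality (3) controls these differences, which permits epochs of accelerated length. Summation by parts shows that, on average, the momentum correlates with $\theta-\theta^*$ as strongly as convexity guarantees for a gradient. Inequality (1) then shows that an epoch lowers the error scale by about $e^{-h/M}$ and raises the distance scale by only about $e^{Mh}$. The ratio of these exponents is $M^2$. See Appendix A.3. $\square$

### 4.3 $\ell_p$ Acceleration by Coupling

Translate so that $\theta_0=z_0=0$. With momentum, weight decay and the stabilizing constant set to zero, Stacey$_{(p,p)}$ is

$$y_{t+1}=\theta_t-\eta s(\tilde g_t),\qquad z_{t+1}=s(Jz_t-\alpha_t\tilde g_t),\qquad\theta_{t+1}=\tau_{t+1}z_{t+1}+(1-\tau_{t+1})y_{t+1}.$$

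Here we let $\alpha$ and $\tau$ vary with $t$.

**Theorem 5.** *Let $\epsilon_T=LR^2T^{-1-2/p}+\sigma RT^{-1/p}$, and set*

$$\eta=(R/T)^q\epsilon_T^{1-q},\quad A_t=(\eta/8)^{p-1}(t/p)^p,\quad\alpha_t=A_{t+1}-A_t,\quad\tau_t=\alpha_t/A_{t+1}.$$

*Under Assumptions 1 and 2, $\mathbb Ef(y_T)-f^*\lesssim\epsilon_T$. Hence $C\,\mathsf T(R)$ queries suffice when $\kappa\ge1$.*

This rate is known for other methods (Section 2). Appendix A.4 adapts the coupling argument to Stacey's unscaled, biased descent step.

## 5 Discussion

The table gives the exponent of $1/\epsilon$ in the complexity. Decimals are rounded.

| $p$ | $M_p^2$ | Stacey, $\sigma=0$ | Best momentum, $\sigma=0$ | Stacey, $\sigma>0$ | Best momentum, $\sigma>0$ |
|---|---|---|---|---|---|
| 3 | 0.052 | 3/5 | 0.662 | 3 | 3.155 |
| 4 | 1/8 | 2/3 | 5/6 | 4 | 9/2 |
| 6 | 1/4 | 3/4 | 9/8 | 6 | 15/2 |

To obtain the exact entries, put $v=1/a-a$. The ratios defining $M_4$ and $M_6$ become $v/(v^2+2)$ and $v/(v^2+1)$.

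**When momentum accelerates.** With exact gradients, the best momentum rate is $T^{-(1+2/p)/(1+2M_p^2)}$. It beats $1/T$ exactly when $pM_p^2<1$. Since $M_p$ increases with $p$, momentum beats $1/T$ for $2<p\le4$, and it cannot attain $1/T$ for $p\ge6$.

**Scope.** The lower bound concerns nonnegative weights, the map $s$ matched to $p$, and updates that never contract the iterate. Coupling is one way to supply such a contraction, and suitably scheduled weight decay is another (Pethick, 2026). We therefore do not separate Stacey from Lion-$\mathcal K$ *with* weight decay. The results are worst-case and high-dimensional. The constants in Algorithm 1 are large, and we make no empirical claim for it.

## 6 Conclusion

For every $2<p<\infty$, the best momentum method performs like an optimal method whose initial distance has been multiplied by $(LR^2/\epsilon)^{M_p^2}$. The same factor governs both the optimization cost and the sampling cost. This makes the distinction proposed by Luo et al. (2025) quantitative, and it identifies the skewness of the norm as its cause. Signed momentum weights and other nonlinear maps remain open.

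## A Proofs

Let $\Delta_m=\{\lambda\in\mathbb R^m:\lambda\ge0,\ \sum_i\lambda_i\le1\}$. We use the following smoothing theorem (Nesterov, 2005, Theorem 1). Let $\Omega$ be $\mu$-strongly convex on a compact convex set with respect to a norm $|\cdot|$, and suppose $\langle\lambda,Ax\rangle\le B|\lambda|\,\|x\|$ for all $\lambda,x$. Then $\max_\lambda\{\langle\lambda,Ax\rangle-\Omega(\lambda)\}$ is convex and $B^2/\mu$-smooth. Its gradient is $A^\top\lambda(x)$, where $\lambda(x)$ is the maximizer.

### A.1 Complete Proof for Theorem 2

Rescale so that $L$ and $R$ both equal a sufficiently large constant depending on $p$. Then $\kappa\asymp1/\epsilon$, and we may assume $\epsilon$ is small.

Apply Lemma 3 with $N=2T$ and with the largest $n$ for which its first alternative gives $F(x_t)\ge4\epsilon$. Thus $n\asymp\epsilon^{-1/5}$. The second alternative becomes

$$z_t\ge rN^{-1/p},\qquad\text{where } r\asymp\epsilon^{-M^2}\asymp R_\epsilon\ \text{ and }\ r^2\ge16\epsilon.\tag{4}$$

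Since $T\le\mathsf T(R_\epsilon)/C$, at least one of the two cases below applies. In each we construct a convex $C$-smooth $W\ge0$, depending only on the reservoir, with $W(0)=0$. The oracle for $H=F+W$ returns $\nabla F(x_t)+\psi_t$. We show that every momentum trajectory from $x_0$ satisfies

$$H(x_t)\ge4\epsilon\qquad\text{for all }t<T.\tag{5}$$

**Case 1: $N\le(r^2/(16\epsilon))^{p/(p+2)}$.** Let $\Gamma=\frac12rN^{-1-1/p}$ and

$$W(x)=\max_{\lambda\in\Delta_N}\Big\{\sum_{i=1}^N\lambda_i\big(\Gamma x^{(n+i)}-(i-1)\Gamma^2\big)-\tfrac{\Gamma^2}2\|\lambda\|_q^2\Big\}.$$

The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex in $\ell_q$, so $W$ is $(p-1)$-smooth. Use exact gradients, $\psi_t=\nabla W(x_t)\ge0$.

The $i$th partial derivative of $\frac12\|\lambda\|_q^2$ lies in $[0,1]$ on $\Delta_N$, and it is positive when $\lambda_i>0$. Hence if $i<j$ and $x^{(n+i)}=x^{(n+j)}$, the maximizer has $\lambda_j=0$. Otherwise, moving a little mass from $j$ to $i$ would increase the objective.

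By induction and Lemma 3, $\psi_t$ is supported on the first $t+1$ reservoir coordinates. So the last coordinate of $x_t$ equals $z_t$ for $t<T$. Under (4),

$$W(x_t)\ge\Gamma z_t-N\Gamma^2\ge\tfrac14r^2N^{-1-2/p}\ge4\epsilon .$$

**Case 2: $N\le(\sigma r/(32\epsilon))^p$.** Let $\Gamma=16\epsilon N^{1/p}/r\le\sigma/2$ and

$$\chi(u)=\max_{0\le v\le\Gamma}\big\{vu-\tfrac12N^{-2/p}v^2\big\},\qquad W(x)=\frac1N\sum_{i=1}^N\chi(x^{(n+i)}).$$

The derivative $\chi'$ takes values in $[0,\Gamma]$ and is $N^{2/p}$-Lipschitz. Since $\|u\|_q\le N^{1-2/p}\|u\|_p$ on $\mathbb R^N$, the function $W$ is $1$-smooth.

Let $\psi_t=\chi'(x_t^{(n+I)})e_{n+I}$ for a fresh uniform index $I\in\{1,\dots,N\}$. This is an unbiased estimate of $\nabla W(x_t)$ with error at most $2\Gamma\le\sigma$. For $t<T$, at least half of the reservoir has not been sampled. Under (4),

$$W(x_t)\ge\tfrac12\chi(z_t)\ge\tfrac12\big(16\epsilon-128\epsilon^2/r^2\big)\ge4\epsilon .$$

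This proves (5) in both cases.

**Arbitrary outputs.** Add a coordinate $y$, initialized at $0$. For $\xi=\pm1$ define

$$G_\xi(y)=4\epsilon(y-\xi)^2,\qquad\Phi(u,v)=\tfrac12\Big(u+\sqrt{u^2+(v-u)_+^2}\Big),\qquad f_\xi(x,y)=\Phi\big(H(x),G_\xi(y)\big).$$

On the quadrant $u,v\ge0$, the function $\Phi$ is convex and homogeneous of degree one, and $\Phi\ge v/2$. Away from the origin, its partial derivatives lie in $[0,1]$ and have local Lipschitz constant at most $C/(u+v)$. Therefore $f_\xi$ is convex. It attains its minimum value $0$ at $(0,\xi)$, within distance $3$ of the start.

Where $H+G_\xi>0$, the local Lipschitz constant of $\nabla f_\xi$ is at most

$$C+C\,\frac{\|\nabla H\|_*^2+|G_\xi'|^2}{H+G_\xi}\le C,$$

by the consequence of (3). On the closed convex set where $H+G_\xi=0$, the gradient vanishes and is continuous. Thus $f_\xi$ is globally $C$-smooth. Give it the oracle $\nabla f_\xi+(\partial_u\Phi)(\psi-\nabla W)$, with $\partial_u\Phi$ set to $0$ at the origin. This oracle is unbiased and its error is at most $\sigma$.

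If $u\ge v$ and $u>0$, then $\Phi=u$ and $\nabla\Phi=(1,0)$. By (5) and induction, every query has $y=0$ and $H\ge4\epsilon=G_\xi(0)$. All observed values and gradients are therefore those of $H$. So the law of the output $(\hat x,\hat y)$ does not depend on $\xi$. Finally,

$$\tfrac12\sum_{\xi=\pm1}f_\xi(\hat x,\hat y)\ge2\epsilon(1+\hat y^2)\ge2\epsilon .\qquad\square$$

### A.2 Complete Proof for Lemma 3

**Step 1: Parameters.** Let $a\in(0,1)$ attain $M$. Then $M<a$. The definition of $M$ and the first-order condition give

$$a-a^{p-1}=M(1+a^p),\qquad(p-1)a-a^{p-1}=pM.\tag{6}$$

Set

$$h_k=\frac{5M}{k+9}\le\frac M2,\qquad\rho_k^p=\frac{(a-h_k)^p+(1+ah_k)^p}{1+a^p},\qquad\pi_k=\frac{a-h_k}{a\rho_k},\qquad\omega_k=\frac{\rho_k}{1+ah_k}.$$

Pairing $(a-h_k,1+ah_k)$ with $(a^{p-1},1)$ and using Hölder's inequality gives $\rho_k\ge1+Mh_k$. Also $\rho_k<1+ah_k$, so $\pi_k,\omega_k\in(0,1)$. By the AM–GM inequality, (6), and $1/a\ge a^{p-1}$,

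$$\Big(1-\frac{h_k}a\Big)(1+ah_k)^{p-1}\le\Big(1+h_k\frac{(p-1)a-1/a}p\Big)^p\le(1+Mh_k)^p\le\rho_k^p .$$

Equivalently,

$$\pi_k\le\omega_k^{p-1}.\tag{7}$$

Let $\gamma_1=r_1=1$ and

$$\gamma_{k+1}=\gamma_k\frac{1-h_k/M}{\rho_k},\qquad r_{k+1}=r_k\frac{\rho_k}{1+h_k^2},\qquad\delta_k=\gamma_kr_k,\qquad\zeta_k=\delta_kh_k^3 .$$

The sequence $\delta_k$ decreases. Since $\sum_kh_k^2<\infty$,

$$\delta_k\asymp k^{-5},\qquad r_k\gtrsim k^{5M^2}.\tag{8}$$

**Step 2: The function.** Define $b_k>0$ by

$$b_k^p=(1+ah_k)^p-\rho_k^p=(a\rho_k)^p-(a-h_k)^p.$$

Let $u_1=e_1$. Let $w_n$ equal $N^{-1/p}$ on the reservoir and $0$ elsewhere. For $k<n$ set

$$u_{k+1}=\pi_ku_k+\frac{b_k}{a\rho_k}e_{k+1},\qquad w_k=\frac{b_k}{1+ah_k}e_{k+1}+\omega_kw_{k+1}.$$

These are nonnegative unit vectors. The support of $u_k$ is $\{1,\dots,k\}$, and that of $w_k$ is its complement. Define

$$P_k(x)=\langle Ju_k,x\rangle,\qquad Q_k(x)=\langle Jw_k,x\rangle,\qquad\ell_k=\gamma_k(P_k-a^{p-1}Q_k),$$

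$$F(x)=\max_{\lambda\in\Delta_n}\sum_{k=1}^n\Big(\lambda_k\ell_k(x)-\tfrac12\zeta_k\lambda_k^2\Big),\qquad x_0=au_1+w_1 .$$

Then $F\ge0$, $F(0)=0$ and $\|x_0\|\le2$. Apply the smoothing theorem with $|\lambda|^2=\sum_k\zeta_k\lambda_k^2$. By (8), the smoothness constant of $F$ is at most

$$\sum_k\frac{\|\nabla\ell_k\|_*^2}{\zeta_k}\le4\sum_k\frac{\delta_k}{r_k^2h_k^3}\le C.$$

Let $\mathcal C_k$ be the convex cone generated by $\nabla\ell_1,\dots,\nabla\ell_k$.

**Step 3: Older gradients do not improve the exchange rate.** We claim that for each $g\in\mathcal C_k$ there is $\alpha\ge0$ such that

$$s(g)=-a\alpha\,w_k\ \text{ on the coordinates }>k,\qquad P_k(s(g))\le\alpha.\tag{9}$$

Write $g=\sum_{j\le k}\mu_j(Ju_j-a^{p-1}Jw_j)$ with $\mu_j\ge0$. On the coordinates $>k$ we have $w_j=(\prod_{i=j}^{k-1}\omega_i)w_k$. So the first assertion holds with

$$\alpha^{p-1}=\sum_j\mu_j\prod_{i=j}^{k-1}\omega_i^{p-1}.$$

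Put $\bar g=\sum_j\mu_jJu_j$. Coordinatewise, $\bar g\ge g$ and $\bar g\ge0$. Jensen's inequality with the probability weights $(u_k^{(i)})^p$ gives

$$P_k(s(g))\le\sum_{i\le k}(u_k^{(i)})^p\Big(\frac{\bar g^{(i)}}{(u_k^{(i)})^{p-1}}\Big)^{\frac1{p-1}}\le\langle\bar g,u_k\rangle^{\frac1{p-1}}=\Big(\sum_j\mu_j\prod_{i=j}^{k-1}\pi_i\Big)^{\frac1{p-1}}.$$

By (7), this is at most $\alpha$.

**Step 4: Invariant sets.** Call $x$ *$k$-regular* if $Q_k(x)>0$ and $x$ agrees with $Q_k(x)w_k$ on the coordinates $>k$. For $k<n$, such a point is also $(k+1)$-regular, with $Q_{k+1}=\omega_kQ_k$.

For $k<n$, let $\phi_k=(a-h_k)/(1+ah_k)$ and

$$y_k=(a-h_k)u_k+(1+ah_k)w_k=\rho_k(au_{k+1}+w_{k+1}).$$

By (6), $\ell_k(y_k)=\ell_{k+1}(y_k)=\gamma_k(1+a^p)(M-h_k)$.

Suppose $x$ is $k$-regular and $D:=P_k(x)-\phi_kQ_k(x)\ge0$. Write $x=\frac{Q_k(x)}{1+ah_k}y_k+x'$. Then $x'$ is supported on $\{1,\dots,k\}$, with $P_k(x')=D$ and $P_{k+1}(x')=\pi_k^{p-1}D$. Since $\gamma_k-\gamma_{k+1}\ge\gamma_kh_k$, at the point $x$ we obtain

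$$P_{k+1}\ge aQ_{k+1},\qquad\ell_k-\ell_{k+1}\ge\gamma_kh_kD,\qquad\ell_k\ge\tfrac M3\gamma_kQ_k.\tag{10}$$

As $a\ge\phi_j$ for all $j$, we can iterate (10) to get $\ell_{k+1}(x)\ge\dots\ge\ell_n(x)$.

Let $S_k$ be the set of $k$-regular points with $Q_k\ge r_k$ that, if $k<n$, also satisfy

$$P_k\ge(\phi_k+h_k^2)Q_k,\qquad aP_k+Q_k\ge(1+a^2)r_k.\tag{11}$$

We have $a-\phi_k=h_k(1+a^2)/(1+ah_k)\ge h_k^2$. Hence every $k$-regular point with $Q_k\ge r_k$ and $P_k\ge aQ_k$ lies in $S_k$. In particular, $x_0\in S_1$.

*Claim A. If $x\in S_k$, $g\in\mathcal C_k$ and $\eta\ge0$, then $x-\eta s(g)\in S_{k'}$ for some $k'\ge k$.*

We use downward induction on $k$. By (9), the segment from $x$ to $x-\eta s(g)$ stays $k$-regular, and both $Q_k$ and $aP_k+Q_k$ are nondecreasing along it. This settles $k=n$.

For $k<n$, the segment can leave $S_k$ only through a point where the first inequality in (11) is tight. Since $1+a\phi_k=(1+a^2)/(1+ah_k)$, at that point

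$$(1+a^2)r_k\le(1+a\phi_k+ah_k^2)Q_k\le\frac{1+a^2}{1+ah_k}(1+h_k^2)Q_k .$$

Thus $Q_{k+1}=\omega_kQ_k\ge r_{k+1}$. By (10), the point lies in $S_{k+1}$. Since $g\in\mathcal C_{k+1}$, the induction hypothesis applies to the rest of the segment.

*Claim B. Let $x\in S_k$, and let $v\ge0$ be supported on the reservoir. Then $\nabla F(x-v)\in\mathcal C_k$. If $k<n$, then also $F(x-v)\ge M\delta_n/4$.*

The case $k=n$ is immediate, so let $k<n$. For each $j<n$ we have $Q_j(v)=\omega_j^{p-1}Q_{j+1}(v)$. By $M<a$ and (7), we also have $\gamma_{j+1}/\gamma_j\le\pi_j\le\omega_j^{p-1}$. So $\ell_j(-v)=a^{p-1}\gamma_jQ_j(v)$ is nonnegative and nonincreasing in $j$. With (10) and (11), this gives

$$\ell_k(x-v)-\ell_j(x-v)\ge\zeta_k\quad(j>k),\qquad\ell_k(x-v)\ge M\delta_k/3 .$$

If the maximizer defining $F(x-v)$ had $\lambda_j>0$ for some $j>k$, moving mass from $j$ to $k$ would increase the objective at rate at least $\zeta_k(1-\lambda_k)+\zeta_j\lambda_j>0$. So $\lambda_j=0$ for all $j>k$, which proves the first assertion. Choosing $\lambda=e_k$ gives $F(x-v)\ge M\delta_k/3-\zeta_k/2\ge M\delta_n/4$.

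**Step 5: The trajectory.** Define a comparison sequence by $\bar x_0=x_0$ and

$$\bar x_{t+1}=\bar x_t-\eta_t\,s\Big(\sum_{i\le t}\mu_{t,i}\nabla F(x_i)\Big).$$

The map $s$ acts coordinatewise and is increasing. Hence $\bar x_t-x_t$ is nonnegative and vanishes outside the supports of $\psi_0,\dots,\psi_{t-1}$.

By induction, Claims A and B give nondecreasing indices $k_t$ with $\bar x_t\in S_{k_t}$ and $\nabla F(x_t)\in\mathcal C_{k_t}$. By regularity, $\bar x_t$ is constant on the reservoir, with value $z_t=Q_n(\bar x_t)N^{-1/p}$. If $k_t<n$, then $F(x_t)\ge M\delta_n/4$. If $k_t=n$, then $z_t\ge r_nN^{-1/p}$. Now apply (8). $\square$

### A.3 Complete Proof for Theorem 4

Translate so that $\theta^*=0$ and $f^*=0$. We show that the following invariant holds between epochs:

$$\mathbb E\Big[\frac{\|\theta\|^p}{p\,r^p}+\frac{Mf(\theta)}\delta\Big]\le1.\tag{12}$$

It holds initially, because $1/p+M/2\le1$. Apply Lemma 6 below in the units $r,\delta$. Every epoch has $h\le M/(2p)$, so

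$$1-pMh\ge e^{-pMh-Ch^2},\qquad1+h/M\ge e^{h/M-Ch^2}.$$

Hence line 5 preserves (12) if $C_0$ is large enough.

Let $j_1=\lceil C_1\kappa^{1/k}\rceil$, with $C_1\ge2pk$. Since $\sum_jj^{-3/2}<\infty$, at both ends of epoch $j$ we have

$$r\asymp R\,(j_1/j)^{kM^2},\qquad\delta\asymp LR^2(j/j_1)^k,$$

with constants independent of $C_1$. Choose $C_1$ so large that the final $\delta$ is at most $M\epsilon$. Then (12) gives $\mathbb Ef(\theta)\le\epsilon$.

With $C_1$ fixed, epoch $j$ has $r\lesssim R_\epsilon$ and $\delta\gtrsim\epsilon j^k$. Both exponents in $\mathsf T$ are at least $1/2$, and $k=4p^2+4$. So the number of queries is at most

$$C\sum_{j\le j_1}j^{2p^2}\big(1+j^{-k/2}\,\mathsf T(R_\epsilon)\big)\lesssim\kappa^{1/2}+\mathsf T(R_\epsilon)\lesssim\mathsf T(R_\epsilon).\qquad\square$$

**Lemma 6 (One epoch).** *Let $\theta^*=0$, $f^*=0$ and $0<h\le1$. Run one epoch with parameter $h$ and $r=\delta=1$, from a random point $\theta_0$ with $\mathbb E[\frac1p\|\theta_0\|^p+Mf(\theta_0)]\le1$. Its endpoint satisfies*

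$$(1-pMh)\,\tfrac1p\mathbb E\|\theta_n\|^p+(1+h/M)\,M\,\mathbb Ef(\theta_n)\le1+Ch^{3/2}.$$

*Proof.* Here $\eta=h/n$. Put $\iota=\eta/\nu=h^{2p}$. The choice of $n$ ensures that

$$\nu\le1,\qquad(\nu^2L)^{p/(p-2)}\le1/n,\qquad(\nu\sigma)^q\le1/n.\tag{13}$$

By induction, $\mathbb E\|\theta_t\|^p$ and $\mathbb E\|\tilde g_t\|_*^q$ are finite, so all expectations below exist. For the analysis only, draw one extra gradient $\tilde g_n$ at $\theta_n$.

Let $c_t=\beta_1m_t+(1-\beta_1)\tilde g_t$, so that $\theta_{t+1}=\theta_t-\eta s(c_t)$. Let $b_t=(1-\nu)m_t+\nu\tilde g_t$. Substituting $\beta_1$ and $\beta_2$ gives

$$b_t=c_t+\nu(c_t-\tilde g_t),\qquad b_{t+1}=c_t+\nu(\tilde g_{t+1}-\tilde g_t).\tag{14}$$

**Energy.** Expand $K$ around $c_t$, using (2) for $b_{t+1}$ and convexity for $b_t$:

$$K(b_{t+1})-K(b_t)\le\nu\langle\tilde g_{t+1}-c_t,s(c_t)\rangle+2\nu^q\|\tilde g_{t+1}-\tilde g_t\|_*^q .$$

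By (3),

$$f(\theta_{t+1})-f(\theta_t)\le-\eta\langle g_{t+1},s(c_t)\rangle-\tfrac1{2L}\|g_{t+1}-g_t\|_*^2 .$$

Define $F_t=\mathbb Ef(\theta_t)$, $E_t=F_t+\iota\,\mathbb EK(b_t)$ and $D_t=\eta\,\mathbb E\|c_t\|_*^q$. The vector $c_t$ is determined before $\tilde g_{t+1}$ is drawn, so the terms pairing $\tilde g_{t+1}$ and $g_{t+1}$ with $s(c_t)$ cancel in expectation. Also,

$$\mathbb E\|\tilde g_{t+1}-\tilde g_t\|_*^q\le3\,\mathbb E\|g_{t+1}-g_t\|_*^q+6\sigma^q.$$

Using $\iota\le1$, we obtain

$$E_{t+1}-E_t+D_t\le\iota\sup_{u\ge0}\Big\{6\nu^qu^q-\frac{u^2}{2L}\Big\}+12\iota(\nu\sigma)^q\le\frac{C\iota}n.$$

The last step uses (13) and the fact that the supremum is a constant times $(\nu^2L)^{p/(p-2)}$.

By (13) and $\|g_t\|_*^2\le2Lf(\theta_t)$, we have $\nu^q\mathbb E\|\tilde g_t\|_*^q\le C(1+F_t)$. Since $b_0=\nu\tilde g_0$ and $F_0\le1/M$, this gives $E_0\le F_0+C\iota$. Summing the energy inequality yields, for all $t\le n$,

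$$E_t\le C,\qquad F_n\le E_t+C\iota,\qquad\sum_{i<n}D_i\le F_0-F_n+C\iota\le C.\tag{15}$$

By (14), $\mathbb EK(b_{t+1})\le C\,\mathbb E\|c_t\|_*^q+C$. Therefore

$$\eta\sum_{t<n}F_{t+1}=\eta\sum_{t<n}\big(E_{t+1}-\iota\,\mathbb EK(b_{t+1})\big)\ge hF_n-C\iota.\tag{16}$$

**Movement.** For a random vector $x$, write $[x]=(\mathbb E\|x\|^p)^{1/p}$. Hölder's inequality and (15) give

$$\sum_{t<n}[\theta_{t+1}-\theta_t]=\sum_{t<n}\eta^{1/q}D_t^{1/p}\le Ch^{1/q}\le Ch^{1/2}.\tag{17}$$

Consequently $[\theta_t]\le C$ and $[\theta_t]^p\le[\theta_n]^p+Ch^{1/2}$.

**Alignment.** By (14), $\eta c_t=\eta\tilde g_{t+1}-\iota(b_{t+1}-b_t)$. Summation by parts gives

$$\sum_{t<n}\langle b_{t+1}-b_t,\theta_{t+1}\rangle=\langle b_n,\theta_n\rangle-\langle b_0,\theta_0\rangle-\sum_{t<n}\langle b_t,\theta_{t+1}-\theta_t\rangle .$$

Since $E_t\le C$, we have $(\mathbb E\|b_t\|_*^q)^{1/q}\le C\iota^{-1/q}$. By Hölder's inequality and (17), the expectation of this display is at most $C\iota^{-1/q}$.

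Unbiasedness and convexity give $\mathbb E\langle\tilde g_{t+1},\theta_{t+1}\rangle\ge F_{t+1}$. Using (16) and $\iota^{1/p}=h^2$, we conclude that

$$\eta\sum_{t<n}\mathbb E\langle c_t,\theta_{t+1}\rangle\ge hF_n-Ch^2.\tag{18}$$

**Distance.** Convexity of $\frac1p\|\cdot\|^p$ and (1) give

$$\tfrac1p\|\theta_{t+1}\|^p-\tfrac1p\|\theta_t\|^p\le-\eta\langle J\theta_{t+1},s(c_t)\rangle\le\eta\big(M\|\theta_{t+1}\|^p+M\|c_t\|_*^q-\langle c_t,\theta_{t+1}\rangle\big).$$

Sum over $t$, take expectations, and apply (15), (17) and (18):

$$\tfrac1p[\theta_n]^p\le\tfrac1p[\theta_0]^p+Mh[\theta_n]^p+M(F_0-F_n)-hF_n+Ch^{3/2}.$$

Rearranging proves the lemma. $\square$

### A.4 Complete Proof for Theorem 5

Take $f^*=0$ and $y_0=0$. Write $u_t=\|\tilde g_t\|_*$ and $G_t=\sum_{i<t}\alpha_i\tilde g_i$, so that $z_t=-s(G_t)$.

The mean value theorem gives $\alpha_t^q\le\eta A_{t+1}/8$. Young's inequality gives $-\langle G_T,\theta^*\rangle\le K(G_T)+R^p/p$. Summing (2) along the sequence $G_t$ therefore yields

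$$\sum_{t<T}\alpha_t\langle\tilde g_t,z_t-\theta^*\rangle\le\frac{R^p}p+\frac\eta4\sum_{t<T}A_{t+1}u_t^q.\tag{19}$$

The coupling satisfies $\alpha_t(\theta_t-z_t)=A_t(y_t-\theta_t)$. By convexity,

$$A_{t+1}f(\theta_t)\le A_tf(y_t)+\alpha_t\langle g_t,z_t-\theta^*\rangle.\tag{20}$$

Young's inequality also gives $\langle g_t,s(\tilde g_t)\rangle\ge\frac12u_t^q-\|\tilde g_t-g_t\|_*^q$. By smoothness,

$$\begin{aligned}f(y_{t+1})&\le f(\theta_t)-\tfrac\eta2u_t^q+\eta\|\tilde g_t-g_t\|_*^q+\tfrac L2\eta^2u_t^{2q-2}\\&\le f(\theta_t)-\tfrac\eta4u_t^q+\eta\|\tilde g_t-g_t\|_*^q+C\eta(L\eta)^{p/(p-2)}.\end{aligned}$$

Multiply by $A_{t+1}$, insert (20), sum over $t$ and take expectations. Since $z_t$ is determined before $\tilde g_t$ is drawn, (19) applies and the $u_t^q$ terms cancel. Dividing by $A_T$ gives

$$\mathbb Ef(y_T)\lesssim\frac{R^p}{\eta^{p-1}T^p}+T\eta(L\eta)^{\frac p{p-2}}+T\eta\sigma^q .$$

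For the stated $\eta$, the three terms equal

$$\epsilon_T,\qquad\epsilon_T\Big(\frac{LR^2T^{-1-2/p}}{\epsilon_T}\Big)^{\frac p{p-2}},\qquad\epsilon_T\Big(\frac{\sigma RT^{-1/p}}{\epsilon_T}\Big)^q .$$

Each is at most $\epsilon_T$. $\square$

## B Schatten-$p$ Norms

**Corollary 7.** *Theorems 1, 4 and 5 hold for matrices of arbitrary size under the Schatten-$p$ norm, with $s$ and $J$ acting on singular values.*

*Proof.* Besides norm duality and (3), the upper bounds use only (1) and (2). Clarkson's inequality, in the form stated in Section 3, holds for Schatten-$q$ norms (McCarthy, 1967). This gives (2).

For (1), first take symmetric matrices with spectral decompositions $X=\sum_ix_i\Pi_i$ and $G=\sum_jg_j\Pi'_j$. Multiply the scalar inequality for $(x_i,g_j)$ by $\operatorname{tr}(\Pi_i\Pi'_j)\ge0$ and sum over $i,j$. For rectangular matrices, apply this to the symmetric dilations $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&G\\G^\top&0\end{smallmatrix}\right)$. The odd maps $s$ and $J$ commute with dilation, and every term doubles.

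For the lower bound, use $X\mapsto f_\xi(\operatorname{diag}X)$ with a diagonal starting point. Taking the diagonal is a contraction from Schatten-$p$ to $\ell_p$, so smoothness is preserved. All oracle answers and queries are diagonal, and the proof of Theorem 2 applies unchanged. $\square$
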